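# Known-Variance Confidence Intervals Without Residual Degrees of Freedom: A Sharp Threshold for Arbitrary Gaussian Regression Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when ignorance of the error variance costs nothing asymptotically in a Gaussian regression with $n$ observations and $k\le n$ fixed regressors. We ask for confidence intervals that are valid at every parameter value and attain the known-variance length whenever at least $z$ coefficients vanish. The positions of the zeros are unknown and the other coefficients are arbitrary. Such intervals exist for every sequence of full-rank designs if and only if
$$n-k+(z/k)^2\log k\to\infty .$$
Thus, even for $n=k$, a vanishing proportion of zero coefficients can replace the residual degrees of freedom, however collinear the regressors are. The construction rests on an upper confidence bound for the variance, which can also be used in intervals based on thresholding estimators. We further find the exact condition under which the variance can be estimated consistently for all designs with $k\le(1+o(1))n$, and the optimal worst-case rate near the threshold.

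## 1 Introduction

We investigate confidence intervals for a regression coefficient when the regressors use up all, or nearly all, of the degrees of freedom. The standard interval then pays heavily for the unknown variance. At level 95% and with one residual degree of freedom, its median half-length is 8.57 standard deviations of the least-squares estimator, against 1.96 when the variance is known. For $n=k$ it does not exist. It is natural to ask whether zero coefficients can remove this cost without endangering coverage when there are none.

Using sparsity for the *center* of the interval does not help. Pötscher (2009) and Pötscher and Schneider (2010) show that confidence sets based on sparse estimators are larger than standard ones. Schneider (2016) extends this to thresholding with a diverging number of non-orthogonal regressors. She also shows that the known-variance coverage formulas survive variance estimation if $n-k$ diverges fast enough. Leeb and Kabaila (2017) prove that the $t$-interval is admissible, so it cannot be shortened in every sample. Sengupta and Janson (2024) obtain shorter intervals at many sparse parameters by using sparsity to guess the sign of the coefficient.

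Using sparsity for the *scale* is an old idea in the analysis of saturated experiments (Lenth, 1989). Valid intervals of this kind are given by Wang and Voss (2001, 2003) for orthogonal designs and by Kinateder et al. (2000) for non-orthogonal ones.

Consistent estimation of the scale has so far required strong assumptions. The fixed-design results of Sun and Zhang (2012) and Yu and Bien (2019) need either design conditions together with $o(n/\log k)$ non-zero coefficients, or a bound on their $\ell_1$-norm. Dicker (2014) dispenses with sparsity but uses random Gaussian regressors. The closest work concerns orthogonal designs and builds on the Fourier method of Jin and Cai (2007). Comminges et al. (2021) find the minimax rate when a small fixed fraction of the coefficients may be non-zero, and Kotekal and Gao (2024) extend it to all fractions below one half. These arguments average a function of many independent least-squares coordinates. For a general design the coordinates can be almost perfectly correlated, and can remain so after conditioning on others.

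*In the present paper there is no assumption on the design or on the size of the coefficients, and almost all coefficients may be non-zero.* Our findings are these.

1. For every design of full column rank there is a statistic $\bar\sigma$ that is at least $\sigma$ with probability at least $1-1/k$, at every parameter value. Moreover, $\bar\sigma/\sigma\to1$ uniformly over designs as soon as the number of zeros is of larger order than $k/\sqrt{\log k}$.
2. The condition $n-k+(z/k)^2\log k\to\infty$ is necessary and sufficient for valid intervals of known-variance length to exist for all such designs. Necessity holds already for orthogonal designs, so collinearity never raises the threshold.
3. For $k\le(1+o(1))n$, the variance can be estimated consistently for all designs if and only if
$$(n-k)_++\Big(\frac zk\Big)^2\log\frac{k}{1+(k-n)_+}\to\infty .$$

The main tool is a chain of subspaces of increasing dimension, built from the design. If the noise left in a least-squares coordinate decreases slowly along the chain, deconvolution applies. If it decreases quickly, the negligible coefficients can nearly be identified, and they supply new residuals.

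Several ingredients have precedents. Removing few directions to weaken correlations is the idea of correlation rounding (Barak et al., 2011). Our sampling step resembles the leave-one-out argument of Cohen et al. (2015). The lower bound combines the matching of characteristic functions (Cai and Jin, 2010) with a hidden-direction construction in the manner of Diakonikolas et al. (2017).

Section 2 sets up the model. Sections 3 and 4 contain auxiliary results on testing the variance. The main results are in Section 5, and Section 6 concludes. Appendix A tabulates the results and Appendix B contains the proofs.

## 2 The Model and the Parameter Classes

**Assumption M.** We observe $y=X\theta+\sigma\zeta$, where $X$ is a non-stochastic $n\times k$ matrix of rank $r\ge1$ and $\zeta\sim N(0,I_n)$. Both $\theta\in\mathbb R^k$ and $\sigma>0$ are unknown.

Let $\Theta(z)$ be the set of vectors with at least $z$ zero components. Put
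$$d=k-r,\qquad \Lambda=\log\frac{k}{d+1},\qquad R(p,\Lambda)=\frac1{p^2\Lambda}+\Big(\frac{\log^3\Lambda}{p\Lambda}\Big)^{1/2}\quad(0<p\le1).$$
Note that $R(p,\Lambda)\to0$ whenever $p^2\Lambda\to\infty$.

Let $\hat\theta=X^+y$ be the minimum-norm least-squares estimator, and let $b_1,\dots,b_k$ be the rows of the Moore–Penrose inverse $X^+$. Under full column rank, $\Lambda=\log k$ and $\hat\theta_i$ has variance $\sigma^2\xi_{i,n}^2/n$, where $\xi_{i,n}^2=((X'X/n)^{-1})_{ii}$.

We write $\Phi$ for the standard normal cdf and $\Pi_F$ for the orthogonal projection onto $F$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. "Large $\Lambda$" means that $\Lambda$ exceeds an absolute constant.

## 3 Auxiliary Results: Testing the Variance for an Arbitrary Design

In this section $\Lambda$ is large. We replace $y$ by its coordinates in an orthonormal basis of the column space of $X$, so that $n=r$ and no residuals are used. Fix $\varepsilon\in[\Lambda^{-1/2},1]$. We construct a test that accepts when $\sigma=1$ and $\theta$ has enough zeros, and rejects for every $\theta$ when $\sigma^2\ge1+\varepsilon$.

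### 3.1 A chain of subspaces

Set
$$\lambda=20\log\Lambda,\qquad H=\Big\lfloor\frac{\Lambda}{8\lambda}\Big\rfloor,\qquad T_h=ke^{-\Lambda/4+h\lambda},\qquad q_h=\frac{T_h}{k\Lambda^4}.$$
A *$q$-sample* is a random subset of $\{1,\dots,k\}$ that contains each index independently with probability $q$. For a set $S$, let $\delta_j(S)$ be the distance from $b_j$ to the span of $\{b_l:l\in S\setminus\{j\}\}$.

**Lemma 1.** *There are subspaces $\{0\}=F_0\subset\dots\subset F_H$ of $\mathbb R^n$, depending only on $X$, such that the following holds for $1\le h\le H$, with $v_j(h)=\operatorname{dist}(b_j,F_h)$.*

*(a) $d+\dim F_h\le3T_h$.*

*(b) For every $x\perp F_h$,*
$$\sum_{j:\,v_j(h-1)>0}\frac{\langle b_j,x\rangle^2}{v_j(h-1)^2}\le\frac{k}{T_h}\|x\|^2.$$

*(c) For a $q_h$-sample $S$, $\ \sum_jP(\delta_j(S)<v_j(h))\le k/\Lambda^3$.*

Let $F_{H+1}=\mathbb R^n$, so that $v_j(H+1)=0$. Put $I=\{j:v_j(H)>0\}$ and $W_h=\ker X+X^+F_h$. Thus $\dim W_h\le 3T_h$ for $1\le h\le H$. For $j\in I$ and $0\le h\le H$, define the *speed*
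$$M_j(h)=\max_{1\le l\le H+1-h}\ \frac1l\Big(1-\frac{v_j(h+l)^2}{v_j(h)^2}\Big).$$
For each level $1\le h\le H-1$, split $I$ into fast and slow indices:
$$G_h=\{j\in I:\max(M_j(h-1),M_j(h))>\varepsilon/4\},\qquad J_h=I\setminus G_h.$$

### 3.2 Slow indices

Let
$$K(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad L(x)=K(2x)-K(4x)=\frac{\sin^4x}{x^2}.$$

**Lemma 2.** *There is a constant $C_1$ such that, for $Z\sim N(0,1)$, all $b\ge4$ and all $x\in\mathbb R$,*
$$\mathbb E\,K(b(x+Z))\le (C_1/b)\,\mathbb E\,L(x+Z).$$

Fix a level $h$. For $j\in J_h$ put
$$\gamma=\sqrt{\varepsilon/2},\qquad \tau_j^2=\frac{\lambda}{4M_j(h)},\qquad \psi_j(x)=K(\tau_jx)-\frac{C_1}{\tau_j\gamma}L(x/\gamma).$$
Since $1/H\le M_j(h)\le\varepsilon/4$, we have $\tau_j\gamma\ge4$ and $\tau_j^2\le\Lambda/32$. Hence $\psi_j(x)=\int e^{itx}\omega_j(t)\,dt$ with $\omega_j$ supported in $[-\tau_j,\tau_j]$. The function $g_j(x)=\int e^{itx+t^2/2}\omega_j(t)\,dt$ satisfies $g_j*N(0,1)=\psi_j$.

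The **Fourier test** at level $h$ accepts if
$$\sup_{\beta\in W_h}\Psi_h(\beta)>\frac k\Lambda,\qquad\text{where}\quad \Psi_h(\beta)=\sum_{j\in J_h}g_j\Big(\frac{\hat\theta_j-\beta_j}{v_j(h)}\Big).$$
If $\sigma=1$ and $\beta$ removes the noise in $F_h$, each zero coefficient in $J_h$ contributes $\psi_j(0)=1$ on average. By Lemma 2, an additional variance of $\gamma^2$ makes every expected contribution non-positive.

### 3.3 Fast indices

Fix a level $h$. For a set $S$, let $S^\circ=\{j\in S\cap I:\delta_j(S)\ge v_j(h+1)\}$. The vectors $b_j$, $j\in S^\circ$, are linearly independent.

**Lemma 3.** *There is a linear space $\mathcal W(S)$ of dimension at least $|S^\circ|-|S|/\Lambda^2-d$ whose elements $w\in\mathbb R^k$ are supported on $S^\circ$, are orthogonal to $\ker X$, and satisfy*
$$\sum_jw_j^2v_j(h+1)^2\le\Lambda^2\Big\|\sum_jw_jb_j\Big\|^2.$$

For an index set $B$, let $E(S,B)$ be the space of all $\sum_jw_jb_j$ with $w\in\mathcal W(S)$ supported on $B$. Put $q=q_{h+1}$ and $\rho=c_1\varepsilon/\log\Lambda$, where the small constant $c_1$ is fixed in the proof.

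The **chi-squared test** at level $h$ accepts if there are $\beta\in W_h$ and $B\subset G_h$ with $|B|\ge k/\Lambda$ such that:

- (i) all but at most $T_h$ indices $j\in B$ satisfy $|\hat\theta_j-\beta_j|\le\Lambda v_j(h-1)$;
- (ii) at most $\rho|B|$ indices $j\in G_h\setminus B$ satisfy $|\hat\theta_j-\beta_j|\le3\Lambda v_j(h-1)$;
- (iii) with probability at least $1/2$ over a $q$-sample $S$, the space $E=E(S,B)$ satisfies $\dim E\ge q|B|/2$ and $\|\Pi_Ey\|^2\le(1+\varepsilon/2)\dim E$.

The probability in (iii) is a finite sum computed with $y$ fixed, so the test is not randomized.

### 3.4 The combined test

Let $\mathcal A_\varepsilon$ be the set of $y$ for which one of the two tests accepts at some level $1\le h\le H-1$. It is a finite union of open and semi-algebraic sets.

**Proposition 4.** *There is a constant $C_0\ge1$ such that the following holds.*

*(a) If $\sigma^2\ge1+\varepsilon$, then $P_{\theta,\sigma}(y\in\mathcal A_\varepsilon)\le e^{-\sqrt k}$ for every $\theta\in\mathbb R^k$.*

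*(b) If $\varepsilon\ge C_0R(p,\Lambda)$, then $P_{\theta,1}(y\in\mathcal A_\varepsilon)\ge1-C/\Lambda$ for every $\theta\in\Theta(pk)$.*

## 4 Auxiliary Results: Indistinguishable Variances

The term $1/(p^2\Lambda)$ in Proposition 4 cannot be reduced.

**Proposition 5.** *Let $k$, $d$ and $\varepsilon$ vary so that $\Lambda\to\infty$ and $1/\Lambda\le\varepsilon\le1$. There are $(k-d)\times k$ matrices $X$ with orthonormal rows and priors $\pi_0,\pi_1$ on $\mathbb R^k$ with the following properties.*

*(a) Both priors give probability tending to one to $\Theta(c_2k/\sqrt{\varepsilon\Lambda})$.*

*(b) The total variation distance between the laws of $y$ under $(\theta\sim\pi_0,\ \sigma^2=1+\varepsilon)$ and $(\theta\sim\pi_1,\ \sigma^2=1)$ tends to zero.*

*For $d=0$ one can take $X=I_k$ and product priors.*

## 5 Main Results: Confidence Sets

### 5.1 The error variance

We keep the reduction to $n=r$ for the following definition. Let $\mathcal U$ be the union of the proper subspaces of $\mathbb R^n$ spanned by sets of columns of $X$. Consider pairs $(s,\varepsilon)$ with $k\log s\in\mathbb Z$ and with $\varepsilon\in[\Lambda^{-1/2},1]$ an integer power of 2. Define
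$$\bar\sigma=\inf\big\{s\sqrt{1+\varepsilon}:\ y/s\in\mathcal A_\varepsilon,\ \operatorname{dist}(y,\mathcal U)\le ks\big\},\qquad\inf\emptyset=\infty.$$
This statistic does not use the number of zeros.

**Theorem 6.** *For every design with large $\Lambda$:*

*(a) $P_{\theta,\sigma}(\bar\sigma\ge\sigma)\ge1-1/k$ for all $\theta\in\mathbb R^k$ and $\sigma>0$.*

*(b) If $C_0R(p,\Lambda)\le1$, then for all $\theta\in\Theta(pk)$ and $\sigma>0$,*
$$P_{\theta,\sigma}\Big(1\le\frac{\bar\sigma^2}{\sigma^2}\le1+CR(p,\Lambda)\Big)\ge1-\frac C\Lambda.$$

In asymptotic statements $n\to\infty$, while $k$, $z\le k$ and $X$ depend on $n$.

**Theorem 7.** *Suppose that $\limsup k/n\le1$. The following are equivalent.*

*(a) For every sequence of $n\times k$ designs there are estimators $\tilde\sigma$ such that, for each $\delta>0$,*
$$\sup_{\theta\in\Theta(z),\,\sigma>0}P_{\theta,\sigma}(|\tilde\sigma/\sigma-1|>\delta)\to0.$$

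*(b) $(n-k)_++(z/k)^2\log\big(k/(1+(k-n)_+)\big)\to\infty$.*

For $C\Lambda^{-1/2}\le p\le\Lambda^{-1/3}/\log\Lambda$, the first term of $R(p,\Lambda)$ dominates. Proposition 5 with $\varepsilon=c_2^2/(p^2\Lambda)$ then shows that $1/(p^2\Lambda)$ is the exact worst-case rate over designs with the given $k$ and $d$. We do not determine the exact rate for larger $p$.

**Remark.** Suppose that $Y\sim N(\theta+\Gamma\beta,\sigma^2\Sigma)$, where $\Sigma$ is known and positive definite, $\Gamma$ is known and of rank $d$, and $\beta$ is unknown. Choose $X$ with $X\Sigma X'=I$ whose kernel is the column space of $\Gamma$. Then Theorem 6 applies to $y=XY$. Taking $\Gamma$ to be a column of ones shows that the scale of an empirical null distribution with unknown location can be estimated consistently under any known non-singular correlation.

### 5.2 Intervals of known-variance length

Now let $X$ have full column rank, and fix $\alpha\in(0,1)$. Theorem 6(a) shows that, for large $k$ with $k>1/\alpha$, the interval
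$$\hat\theta_i\pm\bar\sigma\,\xi_{i,n}n^{-1/2}\,\Phi^{-1}\big(1-(\alpha-1/k)/2\big)\tag{1}$$
covers $\theta_i$ with probability at least $1-\alpha$ at every parameter value. It is understood to be $\mathbb R$ if $\bar\sigma=\infty$.

We say that confidence sets $C_{i,n}$ have *known-variance length on $\Theta(z)$* if their Lebesgue measure satisfies, for each $\delta>0$,
$$\sup_{\theta\in\Theta(z),\,\sigma>0}P_{\theta,\sigma}\Big(|C_{i,n}|>2(1+\delta)\sigma\xi_{i,n}n^{-1/2}\Phi^{-1}(1-\alpha/2)\Big)\to0.$$

**Theorem 8.** *Let $k\le n$, and consider the condition*
$$n-k+(z/k)^2\log k\to\infty.\tag{2}$$

*(a) If (2) holds, then for every sequence of full-rank designs there are intervals with known-variance length on $\Theta(z)$ whose coverage is at least $1-\alpha$ for all $n$, all $\theta\in\mathbb R^k$ and all $\sigma>0$.*

*(b) If (2) fails, then for orthonormal regressors no confidence sets with known-variance length on $\Theta(z)$ satisfy even*
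$$\liminf_{n}\ \inf_{\theta\in\Theta(z),\,\sigma>0}P_{\theta,\sigma}(\theta_i\in C_{i,n})\ge1-\alpha.$$

### 5.3 Intervals based on thresholding estimators

Let $\eta_{i,n}>0$ and $t=\bar\sigma\xi_{i,n}\eta_{i,n}$. Let $\bar\theta_i$ be the hard-, soft- or adaptive soft-thresholding estimator, given respectively by
$$\hat\theta_i\mathbf 1(|\hat\theta_i|>t),\qquad\operatorname{sgn}(\hat\theta_i)(|\hat\theta_i|-t)_+,\qquad\hat\theta_i(1-t^2/\hat\theta_i^2)_+ .$$
For a half-length $a_{i,n}$, write $a=n^{1/2}a_{i,n}/\xi_{i,n}$ and $\eta=n^{1/2}\eta_{i,n}$.

**Proposition 9.** *Let $k$ be large and $a\ge\eta$. For all $\theta$ and $\sigma$, the interval $\bar\theta_i\pm\bar\sigma a_{i,n}$ has coverage at least $\Phi(a-\eta)-\Phi(-a)-1/k$. For soft-thresholding the coverage is at least $\Phi(a-\eta)-\Phi(-a-\eta)-1/k$.*

For hard- and soft-thresholding these are, up to $1/k$, the exact known-variance infimal coverage probabilities of Schneider (2016). Her known-variance half-lengths at levels of at least $1/2$ can therefore be used with no condition on $n-k$. The interval is longer by the factor $\bar\sigma/\sigma$, which tends to one when $z\sqrt{\log k}/k\to\infty$.

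## 6 Summary

We identified when zero coefficients can take the place of residual degrees of freedom for all designs. If $n-k$ is non-negative and bounded, their number must be of larger order than $k/\sqrt{\log k}$, and this suffices under any collinearity. The zeros affect only the length of our intervals, since coverage holds on the whole parameter space.

The results describe what is statistically possible and do not provide a practical procedure. The constants are large, the construction involves exhaustive searches, and the proofs rely on normality. With too few zeros, the interval (1) can be unbounded. The exact rate for $p>\Lambda^{-1/3}/\log\Lambda$ and the case $\limsup k/n>1$ are not settled here.

## Appendix A: Overview of Assumptions and Results

| Subject | Design | Parameters | Result |
|---|---|---|---|
| Validity of $\bar\sigma$ | any, $\Lambda$ large | all | **Theorem 6(a)** |
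| Accuracy of $\bar\sigma$ | any, $\Lambda$ large | $\Theta(pk)$ | **Theorem 6(b)** |
| Lower bound | orthonormal rows | $\Theta(c_2k/\sqrt{\varepsilon\Lambda})$ | Proposition 5 |
| Threshold for estimating $\sigma$ | $\limsup k/n\le1$ | $\Theta(z)$ | **Theorem 7** |
| Threshold for intervals | full column rank | all (coverage), $\Theta(z)$ (length) | **Theorem 8** |
| Thresholding intervals | full column rank | all | **Proposition 9** |

## Appendix B: Proofs

We use three standard facts.

- If $f$ is $\ell$-Lipschitz, then $P(f(\zeta)-\mathbb Ef(\zeta)\ge x)\le e^{-x^2/(2\ell^2)}$ for $x>0$.
- For $x>0$, $P(\chi^2_m\le(1-x)m)\le e^{-mx^2/4}$ and $P(\chi_m^2\ge x)\le2^{m/2}e^{-x/4}$.
- On a space of dimension at most $D\le m$, any $m$ affine functions have at most $(2em/D)^D$ sign patterns in $\{-,0,+\}^m$.

We also use $\Lambda\le\log k$, $H\lambda\ge c\Lambda$ and
$$T_0=(d+1)e^{3\Lambda/4}\ge k^{3/4},\qquad T_{h+1}=\Lambda^{20}T_h,\qquad T_H\le ke^{-\Lambda/8}.\tag{3}$$

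### B.1 Proofs for Section 3

**Proof of Lemma 1.** Suppose $F_{h-1}$ has been chosen. For $v_j(h-1)>0$, let $u_j=\Pi_{F_{h-1}^\perp}b_j/v_j(h-1)$. The matrix $\sum u_ju_j'$ has trace at most $k$, so at most $T_h$ of its eigenvalues exceed $k/T_h$. Property (b) holds for any $F_h$ that contains $F_{h-1}$ and the corresponding eigenvectors.

Draw $m=\lceil3\Lambda^3\rceil$ independent $q_h$-samples $S_1,\dots,S_m$. Let $F_h$ be spanned by $F_{h-1}$, these eigenvectors, and the $b_l$ with $l\in\bigcup S_i$. Then $v_j(h)\le\min_i\delta_j(S_i)$. For a further independent sample $S$, exchangeability gives $P(\delta_j(S)<v_j(h))\le1/(m+1)$.

By Markov's inequality, some realization of $S_1,\dots,S_m$ satisfies both (c) and $|\bigcup S_i|\le3mq_hk\le T_h$. Fix it. The dimension grows by at most $2T_h$, and (a) follows from (3). ∎

**Proof of Lemma 2.** We have $\int K(bu)\,du=2\pi/b$ and $K(bu)\le4/(bu)^2$. For $|x|\le1$ the first relation gives $\mathbb EK(b(x+Z))\le C/b$. For $|x|>1$, splitting according to whether $|Z|\ge|x|/2$ gives the bound $Ce^{-x^2/8}/b+16/(bx)^2$. Thus $\mathbb EK(b(x+Z))\le C/(b(1+x^2))$ for all $x$. On the other hand,
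$$\mathbb EL(x+Z)\ge\frac{c}{(|x|+1)^2}\int_{x-1}^{x+1}\sin^4u\,du\ge\frac c{1+x^2}.\qquad∎$$

**Proof of Lemma 3.** Consider the Gram matrix of the vectors $b_j/v_j(h+1)$, $j\in S^\circ$. Each vector has distance at least 1 from the span of the others, so the diagonal entries of the inverse Gram matrix are at most 1. Hence at most $|S^\circ|/\Lambda^2$ eigenvalues of the Gram matrix lie below $\Lambda^{-2}$. Require $(w_jv_j(h+1))_{j\in S^\circ}$ to be orthogonal to their eigenvectors, and impose the $d$ constraints $w\perp\ker X$. ∎

**Proof of Proposition 4.** Put $e_j(h)=\langle b_j,\Pi_{F_h^\perp}\zeta\rangle$, which has variance $v_j(h)^2$. Then
$$\hat\theta=\theta+\beta^{(h)}+\sigma e(h),\qquad\beta^{(h)}=(X^+X-I_k)\theta+\sigma X^+\Pi_{F_h}\zeta\in W_h.\tag{4}$$
Since $X$ maps onto $\mathbb R^n$, excess noise can be absorbed into a random $\theta$. It therefore suffices to prove (a) for $\sigma^2=1+\varepsilon\le2$. Steps 2 and 3 do this, and Steps 4–6 prove (b).

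*Step 1: few noise coordinates are large.* For $1\le h\le H$, call $j\in I$ *exceptional at level $h$* if $|e_j(h)|>\Lambda v_j(h-1)/2$. Let $\Omega_h$ be the event that at most $T_h$ indices are exceptional.

Let $\Delta$ be the Euclidean distance of $(e_j(h)/v_j(h-1))_{j\in I}$ from the cube $[-\Lambda/4,\Lambda/4]^I$. Then $\mathbb E\Delta^2\le Cke^{-\Lambda^2/32}\le T_h$. By Lemma 1(b), $\Delta$ is $\sqrt{k/T_h}$-Lipschitz in $\zeta$. Outside $\Omega_h$ we have $\Delta\ge\Lambda\sqrt{T_h}/4$. Hence
$$P(\Omega_h^c)\le\exp\big(-(\Lambda/4-1)^2T_h^2/(2k)\big)\le e^{-2\sqrt k}.\tag{5}$$

*Step 2: the Fourier test rejects.* Each $\omega_j$ is a linear combination, with bounded coefficients, of three functions $b^{-1}(1-|t|/b)_+$ with $1\le b\le\tau_j$. So $\int(|\omega_j|+|\omega_j'|)\le C$. Differentiating under the integral, and integrating by parts for $xg_j(x)$, we obtain
$$|g_j(x)|,\ |g_j'(x)|,\ |xg_j(x)|\le e^{\Lambda/32},\qquad|(g_j*N(0,w))'|\le C\sqrt\Lambda\,e^{\tau_j^2(1-w)_+/2}.\tag{6}$$

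Condition on $\Pi_{F_{h+1}}\zeta$. The argument of $g_j$ in $\Psi_h(\beta)$ is then
$$\mu_j(\beta)+\sigma e_j(h+1)/v_j(h),$$
where $\mu_j$ is a fixed affine function. For $j\in J_h$, the second term has variance at least $(1+\varepsilon)(1-\varepsilon/4)\ge1+\gamma^2$. Lemma 2 gives $\psi_j*N(0,\gamma^2)\le0$. So for fixed $\beta$ the conditional mean of $\Psi_h(\beta)$ is non-positive.

Now reveal $\Pi_{F_{h+l}}\zeta$ for $l=2,\dots,H+1-h$, and consider the martingale of conditional means of $\Psi_h(\beta)$. At stage $l$, the function $g_j$ is replaced by $g_j*N(0,\sigma^2v_j(h+l)^2/v_j(h)^2)$. The definition of $\tau_j$ gives
$$\tau_j^2\big(1-v_j(h+l)^2/v_j(h)^2\big)\le l\lambda/4,$$
so by (6) this function has derivative at most $C\sqrt\Lambda e^{l\lambda/8}$ in absolute value.

The newly revealed component of $\zeta$ is orthogonal to $F_{h+l-1}$, and $v_j(h)\ge v_j(h+l-2)$. By Lemma 1(b) and the Cauchy–Schwarz inequality, the conditional mean is Lipschitz in this component with constant at most
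$$C\sqrt\Lambda\,e^{l\lambda/8}\,kT_{h+l-1}^{-1/2}\le C\sqrt\Lambda\,e^{-\lambda/4}kT_h^{-1/2}=C\Lambda^{-9/2}kT_h^{-1/2}.$$
Each of the at most $\Lambda$ increments thus exceeds $k/(2\Lambda^2)$ with probability at most $e^{-cT_h\Lambda^5}$. For fixed $\beta$, conditionally,
$$P\big(\Psi_h(\beta)>k/(2\Lambda)\big)\le\Lambda e^{-cT_h\Lambda^5}.\tag{7}$$

Partition $W_h$ by the signs of $\mu_j(\beta)-x$, where $j\in J_h$ and $x\in e^{-\Lambda}\mathbb Z\cap[-2e^\Lambda,2e^\Lambda]$. There are at most $e^{CT_h\Lambda}$ cells. For two points of one cell, the two values of $\mu_j$ either differ by at most $e^{-\Lambda}$ or both have modulus at least $e^\Lambda$. In the second case, both arguments of $g_j$ have modulus at least $e^\Lambda/2$, unless $j$ is exceptional at level $h+1$. By (6), on $\Omega_{h+1}$ the oscillation of $\Psi_h$ on any cell is at most
$$e^{\Lambda/32}(4ke^{-\Lambda}+2T_H)\le k/(2\Lambda).$$
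Apply (7) to one point of each cell and use (5). The test accepts with probability at most $2e^{-2\sqrt k}$.

*Step 3: the chi-squared test rejects.* Suppose that $\Omega_h$ occurs and that the test accepts with $\beta$ and $B$. Put
$$B'=\{j\in G_h:|\theta_j+\beta_j^{(h)}-\beta_j|\le2\Lambda v_j(h-1)\},\qquad B''=B\cup B'.$$
By (4), (i) and (ii),
$$|B\setminus B'|\le2T_h,\qquad|B''\setminus B|\le\rho|B|+T_h\le2\rho|B|.$$
The set $B'$ is determined by the signs of at most $2k$ non-random affine functions at the point $\beta^{(h)}-\beta\in W_h$. The set $B''$ arises from it by adding at most $2T_h$ indices. So $B''$ belongs to a non-random family $\mathcal B$ of at most $e^{CT_h\Lambda}$ sets, each of size at least $k/\Lambda$.

For $B''\in\mathcal B$ put $t=q|B''|$, so that $t\ge T_h\Lambda^{15}$. Let $\mathcal E(S,B'')$ be the event that $|S\cap B''|\le8t$ and that, for some $D\subset S\cap B''$ with $|D|\le16\rho t$, the space $E=E(S,B''\setminus D)$ satisfies
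$$\dim E\ge t/4,\qquad\|\Pi_Ey\|^2\le(1+\varepsilon/2)\dim E.$$
For the set $B''$ constructed above, take $D=S\cap(B''\setminus B)$. Condition (iii) and two applications of Markov's inequality show that, given $y$, the event $\mathcal E(S,B'')$ has probability at least $1/2-1/8-1/8=1/4$ over $S$.

Next fix $S$ and $B''\in\mathcal B$, and bound the probability of this event over $y$. Let $E''=E(S,B'')$. The space $E\cap(X\theta)^\perp$ has codimension at most $|D|+1$ in $E''$. Projecting $y$ onto it gives
$$\|\Pi_Ey\|^2\ge(1+\varepsilon)\big(\|\Pi_{E''}\zeta\|^2-Q_D\big),$$
where $Q_D$ is chi-squared with at most $|D|+1$ degrees of freedom. Now $(1+\varepsilon/2)/(1+\varepsilon)\le1-\varepsilon/4$. So the event requires $\dim E''\ge t/4$ and one of
$$\|\Pi_{E''}\zeta\|^2\le(1-\varepsilon/8)\dim E'',\qquad\max_DQ_D\ge\varepsilon t/32.$$
There are at most $e^{C\rho\log(1/\rho)t}$ choices of $D$, and $\rho\log(1/\rho)\le c_1\varepsilon$ for large $\Lambda$. For $c_1$ small enough, the chi-squared tail bounds give probability at most $2e^{-c\varepsilon^2t}\le2e^{-cT_h\Lambda^{14}}$.

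By Fubini's theorem, Markov's inequality and a union bound over $\mathcal B$, the test accepts with probability at most
$$P(\Omega_h^c)+8e^{CT_h\Lambda-cT_h\Lambda^{14}}\le2e^{-2\sqrt k}.$$
Summing over both tests and all levels proves (a).

*Step 4: a maximal inequality.* For $j\in I$, an interval $A$ of length $\ell\ge1$, and $x>0$, we claim that
$$\#\{0\le h\le H:\log v_j(h)\in A,\ M_j(h)>x\}\le4\ell/x.\tag{8}$$
Let $U(h)$ be $\log v_j(h)$ truncated to $[\inf A-1,\sup A]$. This sequence is non-increasing. For every counted $h$ there is an $l$ with
$$xl<1-v_j(h+l)^2/v_j(h)^2\le2(U(h)-U(h+l)).$$
Take the smallest counted $h$, remove $[h,h+l)$, and repeat. The removed intervals are disjoint, cover all counted levels, and have total length at most $2(\ell+1)/x$. This proves (8).

From now on $\sigma=1$ and $\varepsilon\ge C_0R(p,\Lambda)$, so that $p\ge\Lambda^{-1/2}$. Let $N=\{j:\theta_j=0\}$. Any $m$ of the vectors $b_j$ have rank at least $m-d$. Hence at most $d+\dim F_H\le3T_H$ indices lie outside $I$, and $|N\cap I|\ge2pk/3$. Therefore the average over $1\le h\le H-1$ of either $|N\cap J_h|$ or $|N\cap G_h|$ is at least $pk/3$.

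*Step 5: the average of $|N\cap J_h|$ is at least $pk/3$.* By (4), and since $K\ge0$,
$$\mathbb E\Psi_h(\beta^{(h)})=\sum_{j\in J_h}\psi_j\Big(\frac{\theta_j}{v_j(h)}\Big)\ge|N\cap J_h|-\frac C{\sqrt{\varepsilon\lambda}}\sum_{j\in I\setminus N}\sqrt{M_j(h)}\,L\Big(\frac{\theta_j}{\gamma v_j(h)}\Big).$$
Fix $j\in I\setminus N$ and $m\in\mathbb Z$, and consider the levels with $\log(\gamma v_j(h)/|\theta_j|)\in[m,m+1)$. As $L(x)\le\min(x^2,x^{-2})$, the factor $L$ is at most $e^{2-2|m|}$ at these levels. By (8), the $i$-th largest speed among them is at most $4/i$, so the square roots of these speeds sum to at most $4\sqrt H$.

Summing over $m$ and $j$ shows that the average over $h$ of the subtracted term is at most
$$Ck/\sqrt{\varepsilon\lambda H}\le Ck/\sqrt{\varepsilon\Lambda}\le pk/12,$$
provided $C_0$ is large. Hence $\mathbb E\Psi_h(\beta^{(h)})\ge pk/4\ge2k/\Lambda$ for some $h$.

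On $J_h$ we have $v_j(h)\ge v_j(h-1)/2$. By Lemma 1(b), (3) and (6), the Lipschitz constant of $\Psi_h(\beta^{(h)})$ as a function of $\zeta$ is at most $2e^{\Lambda/32}kT_h^{-1/2}\le ke^{-\Lambda/4}$. So the Fourier test accepts with probability at least $1-1/\Lambda$.

*Step 6: the average of $|N\cap G_h|$ is at least $pk/3$.* Call $j\in G_h$ *critical at level $h$* if
$$v_j(h+1)/\Lambda^2<|\theta_j|\le4\Lambda v_j(h-1),\tag{9}$$
and let $n_h$ be the number of such indices. For fixed $j$, the levels satisfying (9) are consecutive. Except possibly at the first two and the last of them, both $v_j(h-1)$ and $v_j(h)$ lie in $[|\theta_j|/(4\Lambda),\Lambda^2|\theta_j|]$.

By (8) and the definition of $G_h$, each $j$ is therefore critical at no more than $C\varepsilon^{-1}\log\Lambda$ levels. Since $\varepsilon^2\ge C_0^2\log^3\Lambda/(p\Lambda)$, the average of $n_h$ is at most
$$\frac{Ck\log^2\Lambda}{\varepsilon\Lambda}\le\frac{\rho pk}{24},$$
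provided $C_0$ is large. Thus some level satisfies $|N\cap G_h|-2n_h/\rho\ge pk/4$. At this level take $\beta=\beta^{(h)}$ and the non-random set
$$B=\{j\in G_h:|\theta_j|\le v_j(h+1)/\Lambda^2\}\supset N\cap G_h.$$
Then $|B|\ge pk/4\ge k/\Lambda$ and $n_h\le\rho|B|/2$.

On $\Omega_h$, condition (i) holds by (4). Every index counted in (ii) is critical or exceptional, and $n_h+T_h\le\rho|B|$, so (ii) holds too.

For (iii), note that $\delta_j(S)$ is independent of the event $j\in S$. Lemma 1(c) gives
$$\mathbb E|(S\cap B)\setminus S^\circ|\le qk/\Lambda^3\le q|B|/\Lambda^2.$$
Also $\mathbb E|S|/\Lambda^2\le q|B|/\Lambda$ and $q|B|\ge(d+1)e^{3\Lambda/4}$. By Lemma 3, the space $E=E(S,B)$ has dimension at least $|S^\circ\cap B|-|S|/\Lambda^2-d$. The inequalities of Markov and Chebyshev show that, with probability at least $1-C/\Lambda$ over $S$,
$$|S\cap B|\le2q|B|,\qquad\dim E\ge q|B|/2.$$
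For $w\perp\ker X$ we have $\langle\sum w_jb_j,X\theta\rangle=w'\theta$. For such $S$, Lemma 3 and the Cauchy–Schwarz inequality therefore yield
$$\|\Pi_EX\theta\|^2\le\Lambda^2\sum_{j\in S\cap B}\frac{\theta_j^2}{v_j(h+1)^2}\le\frac{4\dim E}{\Lambda^2}\le\frac\varepsilon4\dim E.$$
By Chebyshev's inequality, $\|\Pi_Ey\|^2$ exceeds $(1+\varepsilon/2)\dim E$ with probability at most $C/(\varepsilon^2\dim E)\le1/\Lambda$.

The requirements in (iii) thus fail with joint probability at most $C/\Lambda$ over $(S,y)$. By Markov's inequality, (iii) fails with probability at most $2C/\Lambda$ over $y$. Together with (5), this proves (b). ∎

### B.2 Proofs for Section 4

**Proof of Proposition 5.** Let $f_0(x)=K(x/\sqrt\varepsilon)/(2\pi\sqrt\varepsilon)$. This is a density with characteristic function $(1-\sqrt\varepsilon|t|)_+$. Put $f_1=f_0*N(0,\varepsilon)$, $\sigma_0^2=1+\varepsilon$ and $\sigma_1^2=1$. The density $f=f_\nu*N(0,\sigma_\nu^2)$ is the same for $\nu=0,1$, and
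$$f(x)\ge c\int_{x-\pi}^{x+\pi}f_0\ge\frac{c\sqrt\varepsilon}{1+x^2}.$$
Moreover, $f_\nu(x)\ge c/\sqrt\varepsilon$ for $|x|\le\sqrt\varepsilon$.

*Step 1: discretization.* Put $\delta=\Lambda^{-1/2}\le\sqrt\varepsilon$. Let $Q_{\nu,g}$ assign mass $\delta f_\nu(x)$ to each $x\in g+\delta\mathbb Z$. By Poisson summation, its Fourier transform is
$$\sum_{l\in\mathbb Z}e^{2\pi ilg/\delta}\hat f_\nu(t-2\pi l/\delta).$$
The summands have disjoint supports, and those with $l\ne0$ vanish for $|t|\le5/\delta$. In particular, $Q_{\nu,g}$ is a probability measure.

Write the density of $Q_{\nu,g}*N(0,\sigma_\nu^2)$ as $f+D$. Then $\hat D$ vanishes for $|t|\le5/\delta$, and $|\hat D|+|\hat D'|\le C(1+|t|)e^{-t^2/2}$ almost everywhere. By Parseval's identity, uniformly in $g$,
$$\int\frac{D^2}f\le\frac C{\sqrt\varepsilon}\int(1+x^2)D(x)^2dx\le\frac C{\sqrt\varepsilon}\int_{|t|\ge5\sqrt\Lambda}(1+t^2)e^{-t^2}dt\le e^{-2\Lambda}.\tag{10}$$

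*Step 2: the case $d=0$.* Take $X=I_k$ and $\pi_\nu=Q_{\nu,0}^{\otimes k}$. Each coefficient vanishes with probability at least $c/\sqrt{\varepsilon\Lambda}$, and binomial concentration gives (a). By (10), the chi-squared divergence of either law of $y$ from $f^{\otimes k}$ is at most $\exp(ke^{-2\Lambda})-1\to0$. This gives (b).

*Step 3: the case $d\ge1$.* Let $\Gamma$ be a $k\times d$ matrix with independent $N(0,\varepsilon)$ entries. Independently, let $\beta$ be uniform on $\{\pm d^{-1/2}\}^d$. The coordinates of $G=\Gamma\beta$ are independent $N(0,\varepsilon)$; write $\phi_\varepsilon$ for their density. The even, $\delta$-periodic function $w(g)=\delta\sum_l\phi_\varepsilon(g+l\delta)$ takes values in $[1/2,2]$, again by Poisson summation.

Given $\Gamma$ and $\beta$, draw $U_1,\dots,U_k$ independently. If $G_j=g$, draw $U_j$ from
$$\frac{Q_{\nu,g}+Q_{\nu,-g}}{4w(g)}+\Big(1-\frac1{2w(g)}\Big)f_\nu.$$
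By periodicity, $\mathbb E[Q_{\nu,G_j}/w(G_j)]=\delta^{-1}\int_0^\delta Q_{\nu,g}\,dg=f_\nu$. So $U_j$ has marginal density $f_\nu$.

Set $\theta=U-G$. The coordinates of $\theta$ are unconditionally independent, and each vanishes with probability at least
$$\mathbb E\big[\delta f_\nu(G_j)/(4w(G_j))\big]\ge c/\sqrt{\varepsilon\Lambda}.$$

Let $Y=U+\sigma_\nu Z$ with an independent $Z\sim N(0,I_k)$. Write the density of $Y_j$ given $G_j=g$ as $f(x)(1+\Delta(g,x))$. The function $\Delta$ is even in $g$ and satisfies $\mathbb E\Delta(G_j,x)=0$. By (10) and convexity, $\int\Delta(g,x)^2f(x)\,dx\le e^{-2\Lambda}$.

The Hermite expansion of $\Delta$ in $g/\sqrt\varepsilon$ therefore contains only even degrees of at least two. If $(G_j,G_j')$ is centered normal with variances $\varepsilon$ and correlation $\varrho$, Mehler's formula gives
$$0\le\int\mathbb E[\Delta(G_j,x)\Delta(G_j',x)]f(x)\,dx\le\varrho^2e^{-2\Lambda}.$$
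Let $\varrho$ be the inner product of two independent copies of $\beta$, which is an average of $d$ random signs. Since $k/d\le2e^\Lambda$,
$$1+\mathbb E\,\chi^2\big(\mathcal L(Y\mid\Gamma),f^{\otimes k}\big)\le\mathbb E\exp(ke^{-2\Lambda}\varrho^2)\le(1-2ke^{-2\Lambda}/d)^{-1/2}\to1.$$

By Markov's inequality we can fix matrices $\Gamma$ of rank $d$ such that, for both values of $\nu$, this divergence tends to zero and $\pi_\nu=\mathcal L(\theta\mid\Gamma)$ satisfies (a). Choose $X$ with $k-d$ orthonormal rows and $X\Gamma=0$. Then $y=XY=X\theta+\sigma_\nu XZ$ follows the model, and (b) holds. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 6.** (a) If $\bar\sigma<\sigma$, some pair with $s\sqrt{1+\varepsilon}<\sigma$ meets both conditions in the definition of $\bar\sigma$. There are at most $k^3$ such pairs with $s>\sigma e^{-k}$, and Proposition 4(a) applies to $y/s$ for each of them. Any pair with $s\le\sigma e^{-k}$ requires $\operatorname{dist}(y,\mathcal U)\le k\sigma e^{-k}$, and $\mathcal U$ lies in a union of at most $2^k$ hyperplanes. Hence
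$$P(\bar\sigma<\sigma)\le k^3e^{-\sqrt k}+k(2/e)^k\le1/k.$$

(b) Choose grid points $s\in[\sigma,\sigma e^{1/k})$ and $\varepsilon\in[C_0R,2C_0R]$, where $R=R(p,\Lambda)\ge\Lambda^{-1/2}$. Since $pk>d$, we have $X\theta\in\mathcal U$. So $\operatorname{dist}(y,\mathcal U)\le\sigma\|\zeta\|\le ks$ with probability at least $1-1/k$.

As $r\le k$, Pinsker's inequality shows that the law of $y/s$ is within $C/\sqrt k$ of $N(X\theta/s,I_r)$ in total variation. By Proposition 4(b), with probability at least $1-C/\Lambda$,
$$\bar\sigma^2\le s^2(1+\varepsilon)\le\sigma^2(1+CR).$$
Combine this with (a). ∎

**Proof of Theorem 7.** Assume (b), and put $m=n-r$ and $p=z/k$. Then $m\ge(n-k)_+$ and $d+1\le(1+(k-n)_+)(1+m)$. Consequently $m+p^2\Lambda\to\infty$. Use the usual residual variance estimator when $m\ge p^2\Lambda$, and $\bar\sigma$ otherwise. Theorem 6(b) gives (a).

If (b) fails, pass to a subsequence on which $m=(n-k)_+$ is constant and $p^2\Lambda$ is bounded, where now $d=(k-n)_+$. The assumption $\limsup k/n\le1$ implies $\Lambda\to\infty$ on this subsequence. Apply Proposition 5 with a constant $\varepsilon$ so small that $c_2k/\sqrt{\varepsilon\Lambda}\ge z+1$ eventually, and append $m$ zero rows to $X$.

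The appended observations are independent of the others, and their two laws are fixed and mutually absolutely continuous. The two mixture laws $P_0,P_1$ of $y$ are therefore mutually contiguous. An estimator as in (a) would converge to $\sqrt{1+\varepsilon}$ under $P_0$ and to $1$ under $P_1$, which is impossible. ∎

**Proof of Theorem 8.** (a) Use the $t$-interval when $n-k\ge(z/k)^2\log k$, and (1) otherwise. For the finitely many $n$ at which the chosen interval is undefined, use $\mathbb R$. Both intervals are valid. The length property follows from the law of large numbers for the first, and from Theorem 6(b) for the second.

(b) After a rotation, $X$ consists of $I_k$ and $n-k$ zero rows. Take the subsequence and the product priors from the preceding proof. Replace the prior of $\theta_i$ by $N(0,3/\varepsilon)$ under $P_0$ and by $N(0,3/\varepsilon+\varepsilon)$ under $P_1$. Then $y_i$ has the same law in both cases, so contiguity is preserved. Both priors still concentrate on $\Theta(z)$.

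Let $x_\alpha=\Phi^{-1}(1-\alpha/2)$. The length property gives $P_1(|C_{i,n}|>2(1+\delta)x_\alpha)\to0$, and by contiguity the same holds under $P_0$. Under $P_0$, the posterior of $\theta_i$ is normal with variance
$$v=\Big(\frac1{1+\varepsilon}+\frac\varepsilon3\Big)^{-1}>1.$$
Among sets of given measure, a centered interval has the largest normal probability. Choosing $\delta$ with $1+\delta<\sqrt v$, we obtain
$$\limsup P_0(\theta_i\in C_{i,n})\le2\Phi\big((1+\delta)x_\alpha/\sqrt v\big)-1<1-\alpha.$$
This contradicts the coverage requirement. ∎

**Proof of Proposition 9.** Work in units of $\sigma\xi_{i,n}n^{-1/2}$, so that $\hat\theta_i=\theta_i+Z$ with $Z$ standard normal. We treat $\theta_i\ge0$; the other case is symmetric. Suppose that $s=\bar\sigma/\sigma\in[1,\infty)$ and $-(a-\eta)\le Z\le a$.

All three rules move $\hat\theta_i$ by at most $s\eta$. Hence
$$\bar\theta_i-\theta_i\ge-(a-\eta)-s\eta\ge-sa.$$
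If $\hat\theta_i\le s\eta$, then $\bar\theta_i\le0\le\theta_i$. Otherwise $\bar\theta_i-\theta_i\le Z\le sa$. So the interval covers $\theta_i$. For soft-thresholding, the error in the last case equals $Z-s\eta$, so $Z\le a+\eta$ suffices.

The two events for $Z$ have probabilities $\Phi(a-\eta)-\Phi(-a)$ and $\Phi(a-\eta)-\Phi(-a-\eta)$. Coverage is automatic for $s=\infty$, and $P(s<1)\le1/k$ by Theorem 6(a). ∎

## References

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS*.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics* 38.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Proceedings of ITCS*.

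Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Annals of Statistics* 49.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association* 102.

Kinateder, K. K. J., Voss, D. T. and Wang, W. (2000). Exact confidence intervals in the analysis of nonorthogonal saturated designs. *American Journal of Mathematical and Management Sciences* 20.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

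Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown-variance case. *Journal of the Royal Statistical Society B* 79.

Lenth, R. V. (1989). Quick and easy analysis of unreplicated factorials. *Technometrics* 31.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A* 71.

Pötscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electronic Journal of Statistics* 4.

Schneider, U. (2016). Confidence sets based on thresholding estimators in high-dimensional Gaussian regression models. *Econometric Reviews* 35. arXiv:1308.3201.

Sengupta, S. and Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

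Wang, W. and Voss, D. T. (2001). Control of error rates in adaptive analysis of orthogonal saturated designs. *Annals of Statistics* 29.

Wang, W. and Voss, D. T. (2003). On adaptive estimation in orthogonal saturated designs. *Statistica Sinica* 13.

Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* 106.
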